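# Reweighting Is Instance-Optimal for Domain Adaptation under Label Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard correction for label shift estimates importance weights with a black box predictor and then minimizes the reweighted source loss. We determine how many unlabeled target samples any algorithm needs, and show that this two-step procedure needs no more. For every known source with an invertible confusion matrix, and every positive shift, loss and hypothesis class, the local minimax number of target samples is the square of an explicit localized Gaussian width. This holds up to a universal constant factor and an additive term that depends on neither the class nor the accuracy. No smoothness, convexity or margin condition is required. For the low sample regime we give a regularized estimator that competes with every algorithm even when the confusion matrix is singular. Finally, when the source is known only through samples, we turn any adaptation algorithm into a black box with which reweighting matches its target sample size, again up to a constant factor and an additive term.

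## 1 Introduction

A diagnostic model moved to a new hospital may meet the same diseases, with the same symptoms, in different proportions. This is label shift: the source and target share the law of the input given the label, while the label frequencies change. Labeled source data are often plentiful. The target supplies only a limited number $n_q$ of unlabeled inputs.

Black box shift learning (BBSL; Lipton et al., 2018) and Regularized Learning under Label Shifts (RLLS; Azizzadenesheli et al., 2019) handle this setting in two steps. They estimate the ratios $w$ of target to source label frequencies from the confusion matrix of a black box, and they train a classifier with these weights. Azizzadenesheli et al. bound the excess risk by a source complexity term plus $\|\hat w-w\|_2$. The target sample contributes a term of order $1/(\sigma_{\min}\sqrt{n_q})$, where $\sigma_{\min}$ is the least singular value of the confusion matrix.

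Their motivating question is how much data adaptation requires. An upper bound of this kind leaves three parts of it open.

1. The target term ignores the hypothesis class, although many errors in the weights do not affect the choice of classifier. What is the true requirement for a given problem?
2. The regularization of RLLS is tuned using $\sigma_{\min}$ and a bound on $\|w-\mathbf 1\|_2$. What can be achieved without them when samples are scarce?
3. The procedure reduces the target sample to one average and then treats the estimated weights as exact. Could a Bayesian, robust or end-to-end method do much better, especially if the source is too small for learning the label posterior?

We give one theorem for each question. Theorem 1, our main result, identifies the requirement as a localized Gaussian width. Such widths are familiar as upper bounds for empirical risk minimization. Here the width is also a lower bound for every algorithm, with a constant that does not depend on the number of classes $k$, the input space or the shift. Theorem 2 treats all sample sizes and singular confusion matrices, at the price of a factor $1+\|w-\mathbf 1\|_2^2\log k$ for bounded shifts. Theorem 3 shows that, with a finite source sample, a suitably trained black box makes reweighting as economical in target samples as any other method.

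## 2 Optimal learning under label shifts

Let $\mathbb P$ be the source distribution on $\mathcal X\times[k]$, where $k\ge2$, with label probabilities $p_y>0$. Write $e_y$ for the standard basis vectors and $\eta(x)=\mathbb E_{\mathbb P}[e_Y\mid X=x]$ for the label posterior. A positive vector $v\in\mathbb R^k$ defines a shifted distribution
$$\mathbb Q_v(dx,y)=v_y\,\mathbb P(dx,y)/\langle p,v\rangle .$$
We call $v$ normalized if $\langle p,v\rangle=1$. The true target is $\mathbb Q_w$ with $w$ normalized. Put $\theta=w-\mathbf 1$, and let $B\ge1$ satisfy $w\in[1/B,B]^k$. Products $u\circ v$, ratios and inequalities of vectors are coordinatewise.

For a hypothesis class $\mathcal H$ and a loss $\ell$ with values in $[0,1]$, define
$$\Lambda(h)=\mathbb E_{\mathbb P}[\ell(Y,h(X))\,e_Y],\qquad h_v\in\arg\min_{h\in\mathcal H}\langle v,\Lambda(h)\rangle,\qquad \mathcal E_v(h)=\langle v,\Lambda(h)-\Lambda(h_v)\rangle .$$
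For positive $v$, the excess risk under $\mathbb Q_v$ is $\mathcal E_v(h)/\langle p,v\rangle$. We assume that minima are attained and that all maps are measurable.

A possibly randomized algorithm is **$\epsilon$-accurate at $v$** if, on unlabeled samples from $\mathbb Q_v$, it returns $h\in\mathcal H$ with excess risk at most $\epsilon$ with probability at least $1-\delta_0$. We fix $\delta_0=10^{-6}$. Taking $\mathcal H$ to be all predictors covers unrestricted algorithms and excess risk over the Bayes rule. The letter $K$ denotes universal constants that may change from line to line, and $K_\delta$, $K_{B,\delta}$ depend only on their subscripts.

**Plug-in weight estimation.** A black box is a map $f:\mathcal X\to\mathbb R^k$. Its confusion matrix $C_f=\mathbb E_{\mathbb P}[f(X)e_Y^\top]$ satisfies $\mathbb E_{\mathbb Q_w}f=C_fw$. With $\hat q_f$ the average of $f$ over the target sample, the plug-in estimate is
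$$\hat w=C_f^{-1}\hat q_f. \tag{1}$$
This is the BBSL estimate. It is also the fully weighted RLLS estimate whenever the RLLS penalty coefficient is below $\sigma_{\min}(C_f)$.

Sections 2.1 and 2.2 treat $\mathbb P$ as known, which isolates the cost of the target sample. The lower bound therefore applies for every source sample size. Section 2.3 removes this assumption from the comparison with other algorithms.

### 2.1 The number of target samples

We measure errors in the weights by their effect on the choice of hypothesis:
$$\|z\|_{w,\epsilon}=\sup_{h\in\mathcal H}\frac{|\langle z,\Lambda(h)-\Lambda(h_w)\rangle|}{\epsilon+\mathcal E_w(h)} .$$

**Lemma 1.** *If $\|\hat w-w\|_{w,\epsilon}\le1/2$, then $\mathcal E_w(h_{\hat w})\le\epsilon$.*

Let $G\sim N(0,I_k)$. For a positive definite matrix $\mathcal I$, define
$$\gamma(w,\epsilon,\mathcal I)=\mathbb E\|\mathcal I^{-1/2}G\|_{w,\epsilon}.$$
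The information matrix and the **width** of the problem are
$$\mathcal I_w=\mathbb E_{\mathbb P}\left[\frac{\eta(X)\eta(X)^\top}{\langle w,\eta(X)\rangle}\right],\qquad \gamma_w(\epsilon)=\gamma(w,\epsilon,\mathcal I_w). \tag{2}$$

Let $\sigma_\eta$ be the least eigenvalue of $C_\eta=\mathbb E_{\mathbb P}[\eta\eta^\top]$. If $f$ takes values in the probability simplex, then $\|C_fz\|_2^2\le z^\top C_\eta z$. Hence $\sigma_\eta\ge\sigma_{\min}(C_f)^2$, and $\sigma_\eta>0$ as soon as one classifier has an invertible confusion matrix.

> **Algorithm 1: Two-pass reweighting**
> 1. On half of the target sample, compute $u=C_\eta^{-1}\hat q_\eta$. If $u$ is not positive, set $u=\mathbf 1$.
> 2. Form the prior-corrected black box $f=u\circ\eta/\langle u,\eta\rangle$.
> 3. On the other half, compute $\hat w=C_f^{-1}\hat q_f$.
> 4. Return $h_{\hat w}$.

**Theorem 1 (Sample complexity).** *Suppose $\sigma_\eta>0$ and put $n_0=B^3\log k/\sigma_\eta$. Let $\epsilon>0$, $0<r\le1/4$ and $0<\delta<1$.*

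*(i) If an algorithm using $m$ target samples is $\epsilon$-accurate at every $v$ with $\|v/w-\mathbf 1\|_\infty\le r$, then*
$$\gamma_w(\epsilon)^2\le K\,(m+n_0/r^2).$$

*(ii) If $n_q\ge K_\delta(\gamma_w(\epsilon)^2+n_0)$, then Algorithm 1 has excess risk at most $\epsilon$ under $\mathbb Q_w$ with probability at least $1-\delta$.*

The proof is in Appendix A.2. The competitor in (i) may be designed for the given $\mathbb P$, $w$, $\mathcal H$, $\ell$ and $\epsilon$. It must only work near $w$, which excludes the rule that always outputs $h_w$. The weight estimator in Algorithm 1 knows none of $w,\mathcal H,\ell,\epsilon$. It nevertheless reaches the same excess risk with $\mathcal O(m+n_0/r^2)$ samples.

For large $m$, a neighborhood of radius $\sqrt{n_0/m}$ suffices. The theorem is thus a finite sample counterpart of local asymptotic minimaxity for arbitrary hypothesis classes. By Markov's inequality and (5) below, part (i) also holds for algorithms with expected excess risk at most $\epsilon$.

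The lower bound rests on two estimates of one quantity. Under a Gaussian perturbation of $w$, an accurate algorithm must choose hypotheses that correlate with the perturbation. Stein's identity turns this into a correlation with the score of the sample. The score can be compared with a Gaussian vector in any seminorm, so the second correlation is of order at most $\sqrt{m+n_0}/\gamma_w(\epsilon)$.

### 2.2 Regularized estimator for the low sample regime

When $n_q<n_0$, or when $C_\eta$ is singular, the weights may not be estimable. We add a multiple of the identity to the confusion matrix and solve a constrained least squares problem:
$$\hat w=\arg\min_{v\in[1/(2B),\,2B]^k}\big\|C_\eta v-\hat q_\eta+\kappa(v-\mathbf 1)\big\|_2,\qquad \kappa=\frac{L\log k}{n_q}. \tag{3}$$

**Theorem 2 (Low sample regime).** *For every $B$ and $\delta$ there is a constant $L$ with the following property, whether or not $C_\eta$ is invertible. Suppose an algorithm using $m\ge1$ target samples is $\epsilon$-accurate throughout $[1/(8B),8B]^k$. If*
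$$n_q\ge K_{B,\delta}\;m\,\big(1+\|\theta\|_2^2\log k\big),$$
*then the estimator (3) satisfies $\mathcal E_w(h_{\hat w})\le200B^3\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix A.3. Neither the guarantee nor the tuning involves a singular value, and the tuning does not involve $\|\theta\|_2$. For fixed $B$ and $k$, all losses are constant factors. The competitors include the unweighted classifier and every partially weighted version of RLLS.

### 2.3 Learning the black box

With a finite source sample, $\eta$ may be impossible to estimate. Theorem 1 then leaves room for methods that exploit structure in $\mathbb P$ without passing through a black box. We show that their advantage can be transferred to one.

Let $\hat\Lambda$ be the empirical version of $\Lambda$ on a separate source sample of size $N_c$. We condition on this sample and assume
$$\sup_{h\in\mathcal H}\|\hat\Lambda(h)-\Lambda(h)\|_1\le\epsilon_{\mathcal G}.$$
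By the standard Rademacher bound and a union bound over sign vectors, this holds with probability $1-\delta$ for $\epsilon_{\mathcal G}=2\mathcal R_{N_c}(\ell\circ\mathcal H)+\mathcal O(\sqrt{(k+\log(1/\delta))/N_c})$.

**Theorem 3 (Learned black box).** *Let $f_0$ be a simplex-valued black box with $\sigma_{\min}(C_{f_0})\ge\sigma>0$. Suppose an algorithm $\mathcal A$, using $n$ source and $m\ge1$ target samples, is $\epsilon$-accurate at every $v$ with $w/3\le v\le3w$.*

*There is a procedure that is given $\mathcal A$, $f_0$, $\hat\Lambda$ and the numerical parameters, but neither $\mathbb P$ nor $w$. It trains a black box, solves (1) with an estimated confusion matrix, and returns a minimizer $\hat h$ of $\langle\hat w,\hat\Lambda(h)\rangle$. With probability at least $1-\delta$,*
$$\mathcal E_w(\hat h)\le\epsilon+6B\epsilon_{\mathcal G},$$
*and the numbers of target samples and additional source samples satisfy*
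$$n_q\le K_\delta\Big(m+\frac{B^2\log k}{\sigma^2}\Big),\qquad n_p\le K_\delta\Big(Bk\,(n+m)\log\frac{2B}\sigma+\mathrm{poly}(k,B,1/\sigma)\Big). \tag{4}$$

The proof is in Appendices A.4 and A.5. The polynomial is universal. In particular, it does not depend on $n$, $m$, $\epsilon$, $\mathcal H$ or the input dimension.

One may take $\mathcal A$ to be a minimax algorithm for any model of $\mathbb P$. Thus no structural assumption on the source gives other architectures more than a constant advantage in target samples, apart from the additive terms and the source overhead in (4).

## 3 Examples

**The worst case.** The $y$-th coordinate of $\Lambda(h)-\Lambda(h_w)$ has size at most $p_y$, and $\mathcal I_w\succeq C_\eta/B$. Hence $\gamma_w(\epsilon)^2\le B/(\sigma_\eta\epsilon^2)$. For bounded shifts this recovers the target rate $1/(\sigma_{\min}\sqrt{n_q})$ of RLLS.

**Two hypotheses.** If $\mathcal H=\{h_1,h_2\}$ and $\Delta=\Lambda(h_1)-\Lambda(h_2)$, then
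$$\gamma_w(\epsilon)^2=\frac2\pi\cdot\frac{\Delta^\top\mathcal I_w^{-1}\Delta}{(\epsilon+|\langle w,\Delta\rangle|)^2}.$$
Poor conditioning affects the main term only through the direction $\Delta$.

**Fast rates.** Suppose $\mathcal E_w(h)\ge\frac12\|M^{-1/2}(\Lambda(h)-\Lambda(h_w))\|_2^2$ for some $M\succ0$ and all $h$. The inequality $\epsilon+a^2/2\ge a\sqrt{2\epsilon}$ gives $\gamma_w(\epsilon)^2\le\operatorname{tr}(M\mathcal I_w^{-1})/(2\epsilon)$. The excess risk then decays as $1/n_q$.

**Observed labels.** Let $X=Y$ and $w=\mathbf 1$. The setting becomes an arbitrary bounded learning problem on a finite sample space, and Algorithm 1 becomes empirical risk minimization on half of the sample. By Theorem 1, empirical risk minimization is locally minimax up to a universal factor once the sample size exceeds a constant times $\log k/\min_yp_y$.

**The additive term is necessary.** Let $X=Y$ be uniform and $w=\mathbf 1$. Under the $0/1$ loss, let $\mathcal H$ contain the perfect classifier and, for each $y$, one classifier that errs only on class $y$. No target sample is needed. For $\epsilon\le1/k$, however,
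$$\gamma_w(\epsilon)=\frac{\sqrt k\;\mathbb E\|G\|_\infty}{1+k\epsilon}\asymp\sqrt{k\log k}=\sqrt{n_0}.$$
So the additive term in Theorem 1(i) is attained, including its logarithm.

## 4 Related Work

Prior correction of a posterior, as in step 2 of Algorithm 1, appears in Saerens et al. (2002). Alexandari et al. (2020) and Garg et al. (2020) showed the value of calibrated soft predictors, and Lecestre (2025) studied robustness. Efficient estimation of the weights was studied by Chow (2022) and Tian et al. (2023). Our second pass follows the classical one-step construction of efficient estimators. Recent work treats confidence regions for the weights (Li et al., 2026) and continuous labels (Liu and Guo, 2026).

Known minimax results include those of Vaz et al. (2019) for the label proportion and Maity et al. (2022) for binary classification under smoothness and margin conditions. These are worst case rates over particular models. We know of no earlier result that matches upper and lower bounds for each source distribution and each hypothesis class.

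Lemma 1 is a standard localization argument (Bartlett et al., 2005; Koltchinskii, 2006). A ratio width of the same form as (2) was used for linear bandits by Katz-Samuels et al. (2020), who showed it to be necessary for the non-interactive maximum likelihood rule. Local minimax theory for stochastic optimization has used two-point moduli (Chatterjee et al., 2016) or smoothness and asymptotics (Duchi and Ruan, 2021). Integration by parts against a prior underlies the van Trees inequality (Gill and Levit, 1995) and the score attack for privacy lower bounds (Cai et al., 2023). We apply it in the seminorm $\|\cdot\|_{w,\epsilon}$, which retains the full supremum over hypotheses.

Gerber et al. (2023) proved that classifier-based tests are minimax optimal, or nearly so, for several families of distributions. Theorem 3 is in the same spirit. Its proof uses the projection idea of Hájek (1968), the stability of subsample averages (Soloff et al., 2024), the leave-one-out covariance argument of Rogers and Wagner (1978), and residual boosting as in Hébert-Johnson et al. (2018).

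## 5 Discussion

Beyond $n_0$ samples, the target sample complexity of label shift is determined by one Gaussian width, and reweighting attains it. In this range, substantial savings must come from a better black box.

Several questions remain. Below $n_0$, our comparison loses the factor $1+\|\theta\|_2^2\log k$, and we do not have a sharp characterization. We do not claim that the source terms in Theorem 3 are optimal. Its procedure also searches over shifts and need not run in polynomial time. Finally, our results assume exact label shift with every class present in the target, and we have not optimized the constants or the dependence on $\delta$.

## A Proofs

### A.1 Preliminaries

For $a\ge1$ and $\mathcal I\succeq\mathcal I'\succ0$,
$$\|z\|_{w,\epsilon}\le a\|z\|_{w,a\epsilon},\qquad \gamma(w,\epsilon,\mathcal I)\le\gamma(w,\epsilon,\mathcal I'). \tag{5}$$
The second inequality holds because, by Jensen's inequality, adding an independent centered Gaussian cannot decrease an expected seminorm.

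**Recentering.** Let $u$ be positive and normalized, and put $U=\operatorname{diag}(u)$. Regarding $\mathbb Q_u$ as the source replaces
$$w,\quad\Lambda,\quad\eta,\quad\mathcal I_w\qquad\text{by}\qquad w/u,\quad U\Lambda,\quad U\eta/\langle u,\eta\rangle,\quad U\mathcal I_wU .$$
Excess risks are unchanged. The width $\gamma(w,\epsilon,\mathcal I)$ is also unchanged if $\mathcal I$ is replaced by $U\mathcal IU$.

**Proof of Lemma 1.** By the optimality of $h_{\hat w}$,
$$\mathcal E_w(h_{\hat w})\le\langle w-\hat w,\Lambda(h_{\hat w})-\Lambda(h_w)\rangle\le\tfrac12\big(\epsilon+\mathcal E_w(h_{\hat w})\big).\qquad\blacksquare$$

**Lemma 2 (Gaussian comparison).** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^k$, let $\mathcal I\succ0$, and put $\gamma=\mathbb E\|\mathcal I^{-1/2}G\|$.*

*(a) We have $\|\mathcal I^{-1/2}z\|\le\sqrt{\pi/2}\,\gamma\|z\|_2$ for all $z$, and $\mathbb E\|\mathcal I^{-1/2}G\|^2\le3\gamma^2$.*

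*(b) If $\zeta_1,\dots,\zeta_N$ are i.i.d. with $\|\zeta_i\|_2\le a$ and $\mathbb E\zeta_i\zeta_i^\top\preceq a^2\mathcal I$, then*
$$\mathbb E\Big\|\mathcal I^{-1}\sum_i(\zeta_i-\mathbb E\zeta_i)\Big\|\le Ka\gamma\sqrt{N+\log k/\lambda_{\min}(\mathcal I)} .$$

**Proof.** (a) For a unit vector $z$, conditioning on $\langle G,z\rangle$ gives $\gamma\ge\sqrt{2/\pi}\,\|\mathcal I^{-1/2}z\|$. Thus $G\mapsto\|\mathcal I^{-1/2}G\|$ is $\sqrt{\pi/2}\,\gamma$-Lipschitz. By the Gaussian Poincaré inequality its variance is at most $\pi\gamma^2/2$.

(b) Symmetrization bounds the left side by $\sqrt{2\pi}\,\mathbb E\|\mathcal I^{-1}\sum_ig_i\zeta_i\|$, where the $g_i$ are independent standard Gaussians. Given the $\zeta_i$, this vector is Gaussian with covariance at most $R\,\mathcal I^{-1}$, where
$$R=\lambda_{\max}\Big(\sum_i\mathcal I^{-1/2}\zeta_i\zeta_i^\top\mathcal I^{-1/2}\Big).$$
Its expected seminorm is therefore at most $\gamma\sqrt{\mathbb ER}$.

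The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $k\times k$ matrices $M_i$ of norm at most $b$ satisfy
$$\mathbb E\lambda_{\max}\Big(\sum M_i\Big)\le(e-1)\lambda_{\max}\Big(\sum\mathbb EM_i\Big)+b\log k .$$
It gives $\mathbb ER\le2a^2N+a^2\log k/\lambda_{\min}(\mathcal I)$. $\blacksquare$

### A.2 Proof of Theorem 1

We first show that an accurate algorithm must be sensitive to the shift. Like Lemma 1, this step holds for any bounded family of loss vectors whose minima are attained.

Fix $w_0\in[3/4,5/4]^k$, $0<r\le1/4$, $\tau>0$ and $\mathcal I\succ0$. Write $\|\cdot\|=\|\cdot\|_{w_0,\tau}$ and $\gamma=\gamma(w_0,\tau,\mathcal I)$. Define
$$D=\frac2\gamma\,\mathcal I^{-1/2},\qquad V(h)=\frac{\Lambda(h_{w_0})-\Lambda(h)}{\tau+\mathcal E_{w_0}(h)},\qquad \chi(v)=\min\Big\{1,\Big(2-\frac2r\|v-w_0\|_\infty\Big)_+\Big\}.$$
Then $\|z\|=\sup_h|\langle V(h),z\rangle|$. Let $\mathcal N$ be the cube $\{v:\|v-w_0\|_\infty\le r\}$, outside which $\chi$ vanishes. For a continuously differentiable map $\Phi$ from $\mathcal N$ to the closed convex hull of $V(\mathcal H)$, with Jacobian $\nabla\Phi$, put
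$$\mathsf S(\Phi)=\mathbb E\big[\chi(v)\operatorname{tr}(D\,\nabla\Phi(v)\,D)\big],\qquad v=w_0+DG .$$

**Lemma 3 (Sensitivity).** *Suppose $\gamma^2\ge K\log k/(r^2\lambda_{\min}(\mathcal I))$ for a large enough $K$.*

*(a) We have $\|DV(h)\|_2\le3$ for all $h$, and $\mathsf S(\Phi)\le3$ for every such $\Phi$.*

*(b) Suppose also that $\Phi(v)=\mathbb E_vV(\hat h)$, where the random hypothesis $\hat h$ satisfies $\Pr_v(\mathcal E_v(\hat h)>\tau/100)\le2\delta_0$ for every $v\in\mathcal N$. Then $\mathsf S(\Phi)\ge1/100$.*

**Proof.** Put $\xi=DG$. Then $\mathbb E\|\xi\|=2$, and $\mathbb E\|\xi\|^2\le12$ by Lemma 2(a). Also
$$\sqrt{2/\pi}\,\|DV(h)\|_2=\mathbb E|\langle V(h),\xi\rangle|\le2,$$
which gives the first claim. The assumption says that $\|D\|_{\rm op}\le2r/\sqrt{K\log k}$. For large $K$, a Gaussian union bound gives $\Pr(\chi(v)<1)\le\delta_0$.

Stein's identity for the Lipschitz, compactly supported field $G\mapsto\chi(v)D\Phi(v)$ reads
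$$\mathbb E[\chi(v)\langle\Phi(v),\xi\rangle]=\mathsf S(\Phi)+\mathbb E\langle D\nabla\chi(v),D\Phi(v)\rangle. \tag{6}$$
The last term has size at most $6\|D\|_{\rm op}/r\le1/100$. The left side is at most $\mathbb E\|\xi\|=2$, which proves (a).

For (b), the Paley–Zygmund inequality gives $\Pr(\|\xi\|>1)\ge1/12$. By symmetry, the event $E=\{\sup_h\langle V(h),\xi\rangle>1\}$ has probability at least $1/24$. For every $h$,
$$\langle V(h),\xi\rangle=\frac{\mathcal E_v(h_{w_0})-\mathcal E_v(h)+\mathcal E_{w_0}(h)}{\tau+\mathcal E_{w_0}(h)} .$$
On $E$ this identity forces $\mathcal E_v(h_{w_0})>\tau$. Using it again, we find for all $h$ and $\xi$ that
$$\langle V(h),\xi\rangle\ge\mathbb I_E-\mathcal E_v(h)/\tau .$$

Outside an event of probability $3\delta_0$, both $\chi(v)=1$ and $\mathcal E_v(\hat h)\le\tau/100$. On the exceptional event we use $\chi(v)\langle V(\hat h),\xi\rangle\ge-\|\xi\|$ and Cauchy–Schwarz. The left side of (6) is therefore at least
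$$\frac1{24}-3\delta_0-\frac1{100}-\sqrt{36\delta_0}\ \ge\ \frac1{50},$$
and (b) follows. $\blacksquare$

**Lemma 4 (Lower bound).** *Let $W=\operatorname{diag}(w)$, and let $\mathcal I\succ0$ satisfy $\mathcal I\succeq\mathcal I_w$. If an algorithm as in Theorem 1(i) exists, then, even when $\sigma_\eta=0$,*
$$\gamma(w,\epsilon,\mathcal I)^2\le K\Big(m+\frac{\log k}{r^2\lambda_{\min}(W\mathcal IW)}\Big).$$

**Proof.** Recenter at $w$, so that $w=\mathbf 1$ and $\mathcal I\succeq\mathbb E\eta\eta^\top$. Take $w_0=\mathbf 1$ and $\tau=150\epsilon$. By (5), it suffices to bound $\gamma=\gamma(\mathbf 1,\tau,\mathcal I)$. We may assume that $\gamma$ satisfies the condition of Lemma 3, since otherwise we are done.

Let $\hat h$ be the output of the algorithm and $\Phi(v)=\mathbb E_vV(\hat h)$. Under $\mathbb Q_v$, the input has density $\langle v,\eta\rangle/\langle p,v\rangle$ with respect to the source, so $\Phi$ is smooth on $\mathcal N$. Since $\langle p,v\rangle\le3/2$ there, Lemma 3(b) gives $\mathsf S(\Phi)\ge1/100$.

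The score of this density is $\zeta-\mathbb E_v\zeta$, where $\zeta=\eta(X)/\langle v,\eta(X)\rangle$. For $v\in\mathcal N$ we have $\|\zeta\|_2\le2$ and $\mathbb E_v\zeta\zeta^\top\preceq4\mathcal I$. Differentiating under the integral and applying Lemma 2(b),
$$\operatorname{tr}(D\nabla\Phi(v)D)=\frac4{\gamma^2}\,\mathbb E_v\Big\langle V(\hat h),\,\mathcal I^{-1}\sum_{i=1}^m(\zeta_i-\mathbb E_v\zeta)\Big\rangle\le\frac K\gamma\sqrt{m+\frac{\log k}{\lambda_{\min}(\mathcal I)}} .$$
Comparing with $\mathsf S(\Phi)\ge1/100$ proves the lemma. $\blacksquare$

**Part (i).** Take $\mathcal I=\mathcal I_w$ in Lemma 4. Since $\mathcal I_w\succeq C_\eta/B$, we have $\lambda_{\min}(W\mathcal I_wW)\ge\sigma_\eta/B^3$.

**Part (ii).** Under the target, $\mathbb E\eta\eta^\top\preceq BC_\eta$. Lemma 2(b) for the supremum norm gives, when $n_q\ge n_0$,
$$\mathbb E\|C_\eta^{-1}\hat q_\eta-w\|_\infty\le K\sqrt{B\log k/(\sigma_\eta n_q)} .$$
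For large $K_\delta$, we therefore have $\|u/w-\mathbf 1\|_\infty\le1/10$ with probability $1-\delta/2$. The vector $u$ is normalized, because $\langle p,u\rangle=\mathbf 1^\top C_\eta u=1$.

Condition on this event and recenter at $u$. The black box $f$ is now the source posterior, and its confusion matrix is $\mathcal I=U\mathcal I_uU$. Under the target, $\mathbb Eff^\top\preceq2\mathcal I$. Moreover $\lambda_{\min}(\mathcal I)\ge\sigma_\eta/(2B^3)$ and $\mathcal I_u\succeq\mathcal I_w/2$. Lemma 2(b) and (5) give, in the original coordinates,
$$\mathbb E\|\hat w-w\|_{w,\epsilon}\le K\gamma_w(\epsilon)/\sqrt{n_q}\le\delta/4 .$$
Markov's inequality and Lemma 1 complete the proof. $\blacksquare$

### A.3 Proof of Theorem 2

Put $\mathcal I=C_\eta+\kappa I$ and $t=1/(24B^2)$. Decompose the error as
$$\hat w-w=\xi+\beta,\qquad \xi=\mathcal I^{-1}(\hat q_\eta-C_\eta w).$$

**Bounding the noise $\xi$.** Apply Lemma 4 with $r=1/4$ to the matrix $B(C_\eta+\frac{\log k}mI)$, which dominates $\mathcal I_w$. After rescaling, it gives
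$$\gamma\big(w,\epsilon,\;mC_\eta+(\log k)I\big)\le KB .$$
We may assume $L\ge1$ and $n_q\ge Lm$. Then $n_q\mathcal I\succeq L(mC_\eta+(\log k)I)$ and $\log k/\lambda_{\min}(\mathcal I)\le n_q$.

By Lemma 2(b), every seminorm satisfies $\mathbb E\|\xi\|\le K\sqrt B\,\mathbb E\|(n_q\mathcal I)^{-1/2}G\|$. Hence
$$\mathbb E\|\xi\|_\infty\le K\sqrt{B/L},\qquad \mathbb E\|\xi\|_{w,\epsilon}\le K\sqrt{B^3/L}.$$
Choose $L$ so that, with probability $1-\delta$, both $\|\xi\|_\infty\le1/(4B)$ and $\|\xi\|_{w,\epsilon}\le t/4$. The rest of the argument is deterministic on this event.

**Bounding the bias $\beta$.** The point $w+\xi$ is feasible in (3) and has residual $\kappa\theta$. The residual of $\hat w$ is no longer, so $\|\mathcal I\beta\|_2\le2\kappa\|\theta\|_2$. Since $\mathcal I^2\succeq4\kappa C_\eta$,
$$\beta^\top C_\eta\beta\le\kappa\|\theta\|_2^2 .$$
Also $w+\beta=\hat w-\xi$ lies in $[1/(4B),3B]^k$. Thus $\|\beta\|_\infty\le3B$, and $w^+=w+(1+t)\beta$ lies in $[1/(8B),4B]^k$.

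The $\chi^2$ divergence of the input marginal of $\mathbb Q_{w^+}$ from that of $\mathbb Q_w$ is at most
$$\frac{(1+t)^2}{\langle p,w^+\rangle^2}\,\mathbb E_{\mathbb P}\frac{\langle\beta,\eta\rangle^2}{\langle w,\eta\rangle}\le256B^3\kappa\|\theta\|_2^2\le\frac1{2m},$$
provided $K_{B,\delta}$ is large. By Pinsker's inequality, the laws of $m$ samples are within total variation $1/2$. The competing algorithm is accurate under both, so some $h\in\mathcal H$ satisfies
$$\mathcal E_w(h)\le\epsilon,\qquad \mathcal E_{w^+}(h)\le4B\epsilon .$$

**Combining the bounds.** Let $\Delta=\Lambda(h_{\hat w})-\Lambda(h)$ and $\mathcal E=\mathcal E_w(h_{\hat w})$. Then
$$\langle\Delta,\hat w\rangle\le0,\qquad\langle\Delta,w^+\rangle\ge-4B\epsilon,\qquad|\langle\Delta,\xi\rangle|\le\tfrac t4(3\epsilon+\mathcal E).$$
Since $tw=(1+t)(\hat w-\xi)-w^+$,
$$t(\mathcal E-\epsilon)\le t\langle\Delta,w\rangle\le\tfrac t2(3\epsilon+\mathcal E)+4B\epsilon .$$
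Therefore $\mathcal E\le5\epsilon+8B\epsilon/t\le200B^3\epsilon$. $\blacksquare$

### A.4 Improving a black box with an adaptation algorithm

This subsection allows any known family of loss vectors, as in Appendix A.2. Assume that, for every $v\in[1/2,3/2]^k$, the output of $\mathcal A$ on $m$ samples from $\mathbb Q_v$ satisfies
$$\Pr\big(\mathcal E_v(\hat h)>\tau/100\big)\le\delta_0. \tag{7}$$
The probability includes an independent training sample $S$ of size $n$, whose law does not depend on $v$. For $\mathcal I\succ0$, define the weighted Brier loss
$$\operatorname{Br}_{\mathcal I}(f)=\mathbb E_{\mathbb P}\|\mathcal I^{-1/2}(e_Y-f(X))\|_2^2 .$$

**Lemma 5 (Improvement).** *There is a universal $K_1$ with the following property. Let $f$ be simplex-valued with $\mathbb E_{\mathbb P}ff^\top\preceq10\,\mathcal I$. Suppose $w_0\in[3/4,5/4]^k$ satisfies*
$$\gamma(w_0,\tau,\mathcal I)^2\ge K_1\big(m+\log k/\lambda_{\min}(\mathcal I)\big). \tag{8}$$
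*From $S$ and $\mathcal O(m)$ further source samples, one can construct $f'$ such that $\operatorname{Br}_{\mathcal I}(f')\le\operatorname{Br}_{\mathcal I}(f)-1$ with probability at least $1/1000$.*

**Proof.** Use the notation of Lemma 3 with $r=1/4$. The constants $K$ and $K_2$ below do not depend on $K_1$.

*Construction.* Draw $N$ source points $Z_i=(X_i,Y_i)$. Given $v\in\mathcal N$, draw independent bits $b_i$ with means $\pi_i=v_{Y_i}/3\in[1/6,1/2]$. Let $T$ be the multiset of inputs $X_i$ with $b_i=1$. Given $v$ and $|T|$, these inputs are i.i.d. from $\mathbb Q_v$. Take $N=Km\ge2$, so that $\Pr(|T|<m)\le\delta_0$.

Run $\mathcal A$ on $S$ and a random ordered selection of $m$ points of $T$. If $|T|<m$, return $h_{w_0}$ instead. Let $\bar V(T)$ be the mean of $V(\hat h)$ over the selection and the coins of $\mathcal A$. Put $F(T)=D\bar V(T)$, so that $\|F\|_2\le3$.

For an index set $J$, let $T_J$ be $T$ without the points indexed by $J$, and define
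$$g_J(x)=\mathbb E_{G,b}\big[\chi(v)\big(F(T_J+x)-F(T_J)\big)\big].$$
Here $T_J+x$ adds the point $x$. The function $g_J$ does not depend on $(Z_j)_{j\in J}$. We show that $g_1$ is small but correlates with the residual of $f$.

*Size and stability.* Fix $S$, the $Z_i$ and $v$. Let $a_i$ and $a_{ij}$ be the expected first and mixed second differences of $F(T)$ in the bits $b_i$ and $b_j$. Put $s_i^2=\pi_i(1-\pi_i)\ge5/36$.

The variables $(b_i-\pi_i)/s_i$ and their products over distinct pairs are orthonormal. The corresponding coefficients of $F(T)$ are $s_ia_i$ and $s_is_ja_{ij}$. By Bessel's inequality,
$$\sum_i\|a_i\|_2^2+\sum_{i\ne j}\|a_{ij}\|_2^2\le K .$$
Now $g_i(X_i)=\mathbb E_G[\chi a_i]$ and $g_i(X_i)-g_{ij}(X_i)=\mathbb E_G[\chi\pi_ja_{ij}]$. Jensen's inequality and exchangeability give
$$\mathbb E\|g_i(X_i)\|_2^2\le K/N,\qquad\mathbb E\|g_i(X_i)-g_{ij}(X_i)\|_2^2\le K/N^2. \tag{9}$$

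*Correlation with the label.* Given $S$ and the $Z_i$, the map $\Phi(v)=\mathbb E_b\bar V(T)$ is a polynomial with $D\nabla\Phi=\frac13\sum_ia_ie_{Y_i}^\top$. Hence
$$R_1:=\sum_i\langle g_i(X_i),De_{Y_i}\rangle=3\,\mathsf S(\Phi).$$
Lemma 3(a) gives $R_1\le9$. By (7), Lemma 3(b) applies to the expectation of $\Phi$, and gives $\mathbb ER_1\ge3/100$. Therefore
$$\Pr(R_1\ge1/100)\ge1/450. \tag{10}$$

*Correlation with the black box.* Put $\zeta_i=(b_i-\pi_i)s_i^{-2}f(X_i)$. Since $a_i=\mathbb E_b[F(T)(b_i-\pi_i)]/s_i^2$,
$$R_2:=\sum_i\langle g_i(X_i),Df(X_i)\rangle=\frac4{\gamma^2}\,\mathbb E_{G,b}\Big[\chi(v)\Big\langle\bar V(T),\,\mathcal I^{-1}\sum_i\zeta_i\Big\rangle\Big].$$
Given only $v$, the $\zeta_i$ are i.i.d. and centered, with $\|\zeta_i\|_2\le6$ and $\mathbb E\zeta_i\zeta_i^\top\preceq360\,\mathcal I$. Lemma 2(b) and (8) give
$$\mathbb E|R_2|\le K/\sqrt{K_1}. \tag{11}$$

*Passing to a fresh point.* Let $\rho(x,y)=D(e_y-f(x))$. By (8), $\|\rho\|_2^2\le2\|D\|_{\rm op}^2\le K/K_1$. For a function $g$ and a fresh source point $Z=(X,Y)$, write $c(g)=\mathbb E_Z\langle g(X),\rho(Z)\rangle$.

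Put $\phi_i=\langle g_i(X_i),\rho(Z_i)\rangle-c(g_i)$, and define $\phi_i^j$ in the same way with $g_{ij}$. Both have mean zero in $Z_i$, and $\phi_i^j$ does not depend on $Z_j$. So for $i\ne j$,
$$\mathbb E\phi_i\phi_j=\mathbb E(\phi_i-\phi_i^j)(\phi_j-\phi_j^i).$$
By (9), this is at most $K/(K_1N^2)$, while $\mathbb E\phi_i^2\le K/(K_1N)$. Thus $\mathbb E(\sum_i\phi_i)^2\le K/K_1$.

Comparing both $g_i$ and $g_1$ with $g_{1i}$, (9) also gives $\mathbb E|c(g_i)-c(g_1)|\le K/(N\sqrt{K_1})$. Together these bounds yield
$$\mathbb E|R_1-R_2-Nc(g_1)|\le K/\sqrt{K_1}. \tag{12}$$

*Conclusion.* Combine (9)–(12) using Markov's inequality. For a universal $K_2$ and large $K_1$, with probability at least $1/1000$,
$$c(g_1)\ge\frac1{200N},\qquad\mathbb E_Z\|g_1(X)\|_2^2\le\frac{K_2}N .$$
On this event, $\psi=\sqrt{N/K_2}\,g_1$ satisfies $\mathbb E_Z\|\psi\|_2^2\le1$ and
$$\mathbb E_Z\langle\psi(X),\mathcal I^{-1/2}(e_Y-f(X))\rangle\ge\frac\gamma{400\sqrt{K_2N}}\ge1 .$$
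The last step uses (8). Set $f'=f+\mathcal I^{1/2}\psi$ and expand the square. $\blacksquare$

### A.5 Proof of Theorem 3

In this proof, a polynomial sample size means $K_\delta\,\mathrm{poly}(k,B,1/\sigma)$. Each of the four steps is allowed failure probability $\delta/5$.

**Step 1: a pilot estimate.** Compute $u=\hat C_{f_0}^{-1}\hat q_{f_0}$. We have $\|C_{f_0}^{-1}f_0\|_\infty\le1/\sigma$. By Hoeffding's inequality, $K_\delta B^2\log k/\sigma^2$ target samples give $\|C_{f_0}^{-1}\hat q_{f_0}-w\|_\infty\le1/(20B)$. Polynomially many source samples give $\|\hat C_{f_0}^{-1}-C_{f_0}^{-1}\|_{\rm op}\le1/(20B)$. Hence $\|u/w-\mathbf 1\|_\infty\le1/10$.

From now on, regard $\mathbb Q_u$ as the source. Rejection sampling produces each of its samples from at most $2B$ original samples in expectation. The training samples $S$ for $\mathcal A$ are still drawn from the original source.

Put $s=\langle p,u\rangle\in[0.9,1.1]$. The normalized weight of the target becomes $w^\star=sw/u\in[3/4,5/4]^k$. The least singular value of the new confusion matrix of $f_0$ is at least $\sigma'=\sigma/(2B)$.

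We work with the known loss vectors $u\circ\hat\Lambda(h)$. Denote their excess losses by $\mathcal E'_v$. All seminorms and widths below refer to these vectors. For $v\in[1/2,3/2]^k$,
$$|\mathcal E'_v(h)-\mathcal E_{u\circ v}(h)|\le4B\epsilon_{\mathcal G},\qquad w/3\le u\circ v\le2w. \tag{13}$$
Thus (7) holds for $\mathcal E'$ with $\tau=100(2\epsilon+4B\epsilon_{\mathcal G})$.

**Step 2: combining black boxes.** We maintain a stacked vector $\Psi$ of simplex-valued functions, starting from $\Psi=f_0$. One function is appended per round, for at most $t_{\max}=K_\delta k\log(2/\sigma')$ rounds. With $\alpha=\sigma'^2/(100k)$, define
$$\Gamma=\mathbb E\Psi\Psi^\top+\alpha I,\qquad C_\Psi=\mathbb E\Psi e_Y^\top,\qquad f_\Psi=C_\Psi^\top\Gamma^{-1}\Psi,\qquad\mathcal I_\Psi=C_\Psi^\top\Gamma^{-1}C_\Psi .$$
Then $C_{f_\Psi}=\mathcal I_\Psi$ and $\mathbb Ef_\Psi f_\Psi^\top\preceq\mathcal I_\Psi$.

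Write $\operatorname{Res}(f)=\mathbb E(e_Y-f)(e_Y-f)^\top$. Completing the square shows that every matrix $M$ satisfies
$$\operatorname{Res}(M\Psi)+\alpha MM^\top\succeq\mathbb Ee_Ye_Y^\top-\mathcal I_\Psi, \tag{14}$$
with equality at $M=C_\Psi^\top\Gamma^{-1}$. Consequently, appending a function can only increase $\mathcal I_\Psi$. Initially $\Gamma\preceq2I$, so in every round
$$\tfrac12\sigma'^2I\preceq\mathcal I_\Psi\preceq I. \tag{15}$$

In each round, estimate $\mathcal I_\Psi$ and $f_\Psi$ by substituting empirical moments from a fresh sample. Call the results $\hat{\mathcal I}$ and $\hat f$. We have $\|\Psi\|_2^2\le t_{\max}+1$, and both $\Gamma$ and its estimate dominate $\alpha I$. Hence polynomially many samples make $\|\hat{\mathcal I}-\mathcal I_\Psi\|_{\rm op}$ and $\sup_x\|\hat f(x)-f_\Psi(x)\|_2$ smaller than any prescribed inverse polynomial, in all rounds. Writing $\operatorname{Br}=\operatorname{Br}_{\hat{\mathcal I}}$, we may therefore assume
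$$\tfrac12\mathcal I_\Psi\preceq\hat{\mathcal I}\preceq2\mathcal I_\Psi,\qquad\mathbb E\hat f\hat f^\top\preceq2\hat{\mathcal I},\qquad\operatorname{Br}(\hat f)\le\operatorname{Br}(f_\Psi)+\tfrac14. \tag{16}$$

Let $\Pi$ be the projection onto the simplex in the norm $\|\hat{\mathcal I}^{-1/2}\cdot\|_2$, and put
$$d=\mathbb E\|\hat{\mathcal I}^{-1/2}(\hat f-\Pi\hat f)\|_2^2 .$$
The integrand is polynomially bounded, so another polynomial sample gives $\hat d$ with $|\hat d-d|\le1$.

**Step 3: boosting.** Each round takes the first applicable action.

1. If $\hat d>2$, append $f^+=\Pi\hat f$.
2. If some $w_0\in[3/4,5/4]^k$ satisfies (8) for $\hat{\mathcal I}$, apply Lemma 5 to $\Pi\hat f$ with fresh samples and append $f^+=\Pi f'$.
3. Otherwise stop and output $\hat f$.

When action 1 does not apply, $d\le3$. Together with (16), this gives $\mathbb E(\Pi\hat f)(\Pi\hat f)^\top\preceq10\,\hat{\mathcal I}$, as Lemma 5 requires.

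Since $e_Y$ lies in the simplex, projection decreases $\operatorname{Br}$ by at least the mean squared distance moved. Call a round successful if $\operatorname{Br}(f^+)\le\operatorname{Br}(\hat f)-1$. Action 1 is always successful. Action 2 is successful with conditional probability at least $1/1000$.

Let $\mathcal I^+$ be the matrix after a successful round. Apply (14) to the new stack, with $M$ selecting $f^+$, and use its equality case for the old stack. This gives
$$\mathcal I^+-\mathcal I_\Psi\succeq\operatorname{Res}(f_\Psi)-\operatorname{Res}(f^+)-\alpha I .$$
By (15) and (16),
$$\operatorname{tr}\big(\hat{\mathcal I}^{-1}(\mathcal I^+-\mathcal I_\Psi)\big)\ge\tfrac34-4\alpha k/\sigma'^2\ge\tfrac12 .$$
As $\mathcal I^+-\mathcal I_\Psi\succeq0$, it follows that
$$\frac{\det\mathcal I^+}{\det\mathcal I_\Psi}\ge1+\operatorname{tr}\big(\mathcal I_\Psi^{-1}(\mathcal I^+-\mathcal I_\Psi)\big)\ge\frac54 .$$

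By (15), at most $Kk\log(2/\sigma')$ rounds can be successful. Hence the expected number of rounds before stopping, or before an estimate in Step 2 fails, has the same order. By Markov's inequality, the procedure stops within $t_{\max}$ rounds with the required probability. At that time $d\le3$ and (8) fails at $w^\star$, so
$$\gamma^2:=\gamma(w^\star,\tau,\hat{\mathcal I})^2\le K\big(m+\log k/\sigma'^2\big). \tag{17}$$

**Step 4: reweighting.** Compute $\hat q=\hat q_{\hat f}$ from $m'=K_\delta(m+\log k/\sigma'^2)$ fresh target samples. Compute the empirical confusion matrix $\hat C$ of $\hat f$ from $m'$ plus polynomially many fresh source samples. Since $C_{f_\Psi}=\mathcal I_\Psi$, we can choose this sample size and the accuracy in Step 2 so that
$$\|\hat{\mathcal I}^{1/2}\hat C^{-1}\hat{\mathcal I}^{1/2}-I\|_{\rm op}\le k^{-1/2}. \tag{18}$$

Put $\hat v=\hat C^{-1}\hat q$ and $z=\hat q-\hat Cw^\star$, so that $\hat v-w^\star=\hat C^{-1}z$. The vector $z$ is a difference of two centered averages. One averages $\hat f(X)$ under the target, and the other averages $w^\star_Y\hat f(X)$ under the source.

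Split $\hat f=\Pi\hat f+(\hat f-\Pi\hat f)$ in both averages. Lemma 2(b) controls the first part. Lemma 2(a) and $d\le3$ control the second. Since $w^\star\le5/4$, these bounds and (16) give
$$\mathbb E\|\hat{\mathcal I}^{-1}z\|_{w^\star,\tau}\le K\gamma/\sqrt{m'},\qquad\mathbb E\|\hat{\mathcal I}^{-1/2}z\|_2^2\le Kk/m' .$$
By (18) and Lemma 2(a),
$$\|(\hat C^{-1}-\hat{\mathcal I}^{-1})z\|_{w^\star,\tau}\le2\gamma k^{-1/2}\|\hat{\mathcal I}^{-1/2}z\|_2 .$$
Markov's inequality and (17) now give $\|\hat v-w^\star\|_{w^\star,\tau}\le1/800$ for large $K_\delta$.

Set $\hat w=u\circ\hat v$, and let $\hat h$ minimize $\langle\hat w,\hat\Lambda(h)\rangle$. By (5) and Lemma 1,
$$\mathcal E'_{w^\star}(\hat h)\le\tau/400=\epsilon/2+B\epsilon_{\mathcal G}.$$
Since $u\circ w^\star=sw$, (13) yields
$$\mathcal E_w(\hat h)\le(\epsilon/2+5B\epsilon_{\mathcal G})/s\le\epsilon+6B\epsilon_{\mathcal G}.$$

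Target samples are used only in Steps 1 and 4. Each round uses $n+\mathcal O(m)$ source samples in addition to polynomially many for estimation. With probability $1-\delta/5$, rejection sampling multiplies the total by at most $K_\delta B$. This proves (4). $\blacksquare$
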